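# Weak Strategyproofness with First-Choice Maximality and EF1 at an Arbitrarily Small Risk of Inefficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

We study lotteries that assign $m$ indivisible items to $n\ge2$ agents with strict ordinal preferences. Guo et al. showed that no neutral, weakly strategyproof mechanism is ex-post first-choice maximal (FCM), Pareto-efficient (PE), and ordinally envy-free up to one item (EF1). We show that an arbitrarily small probability of inefficiency removes this obstacle.

For all $n$, $m$ and $\varepsilon\in(0,1]$, our *two-pile Boston mechanism* is lexicographically (hence weakly) strategyproof, neutral, ex-ante weakly envy-free, and ex-post FCM and EF1. Its outcome is PE with probability at least $1-\varepsilon$, and is always PE after deleting at most two items. Truth-telling is dominant for agents who value each item at most $\varepsilon/(3nm^2)$ times the preceding one. For fixed $n$, large $m$ and $\varepsilon\le1/4$, the order $\varepsilon/m^2$ is optimal among mechanisms with these guarantees.

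Exact efficiency is unattainable even without FCM and neutrality. Lexicographic strategyproofness, ex-post PE and ex-post EF1 are compatible if and only if $m<2n$. For $m\ge4n(k+1)$, the first two exclude even ordinal envy-freeness up to $k$ items.

## 1 Introduction

Can indivisible items be divided fairly by a rule that gives nobody a sure gain from lying? When each agent receives one item, several standard mechanisms do this. When agents receive several items, they have a new opportunity: an agent can postpone a favorite that nobody else wants, take a contested item first, and collect the favorite later.

Guo et al. [2023b] study this setting with two efficiency goals. *First-choice maximality* (FCM) asks that as many agents as possible receive their top items [Dur et al., 2018]. *Pareto efficiency* (PE) asks that no reassignment benefit some agents without harming others. Their fairness goals are *envy-freeness up to one item* (EF1) for every outcome [Budish, 2011] and *sd-weak-envy-freeness* (sd-WEF) for the lottery. Their generalized eager Boston mechanism (GEBM) meets all four goals.

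GEBM is manipulable, and they prove that this is unavoidable. No neutral mechanism that is ex-post FCM, PE and EF1 satisfies *sd-weak-strategyproofness* (sd-WSP), which only forbids lies that produce a stochastically dominating allocation. In their comparison of mechanisms, summarized in Table 1, the only sd-WSP mechanism fails both FCM and EF1.

**Table 1.** Comparison of mechanisms. The first four rows are from Guo et al. [2023b]. FCM, PE and EF1 are ex-post properties.

| Mechanism | FCM | PE | EF1 | sd-WEF | sd-WSP |
|---|---|---|---|---|---|
| RSDQ [Hosseini and Larson, 2019] | N | Y | N | Y | Y |
| PS-Lottery [Aziz, 2020] | N | Y | Y | Y | N |
| GEBM | Y | Y | Y | Y | N |
| GPBM | Y | Y | Y | N | N |
| **Two-pile Boston** (Theorem 1) | Y | prob. $\ge1-\varepsilon$ | Y | Y | Y |
| **Two-pile PS-Lottery** (Theorem 2) | N | prob. $\ge1-\varepsilon$ | Y | Y | Y |

This leads to our question: *which requirement in the impossibility has to give way, and by how much?*

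**Our contributions.** It suffices to relax efficiency, by at most two items and with arbitrarily small probability. We measure incentives by $\rho$-*strategyproofness*: truth-telling is dominant for every agent who values each item at most $\rho$ times the preceding one. Having this for some $\rho>0$ is equivalent to lexicographic strategyproofness (lex-SP), which implies sd-WSP.

- For all $n$ and $m$, the two-pile Boston mechanism has the guarantees in Table 1 with $\rho=\varepsilon/(3nm^2)$ (Theorem 1). The same device repairs PS-Lottery, at the cost of at most $\varepsilon$ ex-ante envy (Theorem 2).
- For fixed $n$, large $m$ and $\varepsilon\le 1/4$, the order $\varepsilon/m^2$ is optimal among ex-post EF1 mechanisms that are PE with probability $1-\varepsilon$ and always PE up to two items. For two agents, dropping the two-item restriction makes the optimal order $\varepsilon/m$ (Theorems 3 and 5).
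- Dropping FCM and neutrality does not help. Ex-post PE and EF1 exclude sd-WSP when $m\ge2n$ is a multiple of $n$, or when $n=2$ and $m\ge4$ (Theorem 4). They exclude lex-SP exactly when $m\ge2n$ (Corollary 1).
- Replacing EF1 by EF$k$ does not restore lex-SP together with ex-post PE when $m\ge4n(k+1)$ (Theorem 6).

To our knowledge, these are the first mechanisms that allocate all items and are both sd-WSP and ex-post EF1 for arbitrary $n$ and $m$.

**Related work and discussion.** Freeman et al. [2020] and Aziz [2020] combine ex-ante envy-freeness with ex-post EF1, without incentive guarantees for strict rankings. Kojima [2009] and Aziz and Kasajima [2017] show that sd-WSP conflicts with ex-ante efficiency together with envy-freeness or symmetry. Our impossibilities assume only ex-post efficiency and fairness.

Chernulich and Yenmez [2026] study deterministic rules. For two agents and at least four items, they show that no neutral rule that allocates all items is both weakly strategyproof and EF1. Theorem 1 shows that randomization escapes this result, and Theorem 4 shows that it does not if outcomes must be PE.

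Bu and Tao [2024] require truthfulness in expectation, which is much stronger than our incentive guarantee. They obtain EF1 for two agents. For general $n$, they obtain envy-freeness up to a number of items that grows with $n$. They also show that truthfulness and cardinal Pareto optimality exclude any bounded envy. Theorem 6 has a similar conclusion for weaker incentive and efficiency notions, but for ordinal mechanisms and ordinal envy. Ma et al. [2026] combine truthfulness in expectation with share-based fairness.

We use three existing ideas.

1. Adding a small amount of noise to obtain lexicographic truthfulness is due to Chakrabarty and Swamy [2014]. Their noise need not be fair, whereas ours must preserve FCM and EF1 in every outcome.
2. Running round robin on two piles in opposite orders appears in Aziz et al. [2022] and Dror et al. [2021]. We use a random pile of one or two items as an incentive device.
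3. The notion of $\rho$-strategyproofness, and its relation to lex-SP, are adapted from the partial strategyproofness of Mennle and Seuken [2021].

## 2 Preliminaries

There are agents $N=\{1,\dots,n\}$, with $n\ge2$, and a set $M$ of $m$ items. A profile $R=(\succ_j)_{j\in N}$ lists strict rankings of $M$. An *upper set* of a ranking is an initial segment of it.

**Assignments and mechanisms.** An assignment $A$ gives the agents disjoint bundles $A(j)$. We write $A(j,o)$ for the indicator of $o\in A(j)$. An assignment is *complete* if it allocates all items.

A mechanism $f$ maps each profile to a lottery over assignments, called its *outcomes*. The vector $f(R)(j)\in[0,1]^M$ lists agent $j$'s probabilities of receiving the items. A property holds *ex-post* if every outcome has it at the reported profile.

Fix a ranking and vectors $p,p'$.

- $p$ *sd-dominates* $p'$ if its total on every upper set is at least that of $p'$.
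- $p$ *lex-dominates* $p'$ if $p=p'$, or $p(a)>p'(a)$ at the highest-ranked item $a$ where they differ.
- $p$ *$\delta$-dominates* $p'$ if $p=p'$, or $p(a)\ge p'(a)+\delta$ at that item.

Lex-dominance is preserved under convex combinations.

### 2.1 Desirable Properties

The *deficit* of agent $i$ toward agent $j$ on a set $S$ is $|A(j)\cap S|-|A(i)\cap S|$. An assignment satisfies:

1. **FCM** if every item that some agent ranks first goes to such an agent.
2. **EF$k$** if every agent's deficit toward every other agent is at most $k$ on each of her upper sets. For $k=1$, this is the ordinal EF1 of Guo et al. [2023b].
3. **PE** if no different assignment gives every agent a lex-dominating bundle.
4. **PE up to $d$ items** if it is complete and becomes PE when some set of at most $d$ items is deleted from the instance.

A PE assignment is complete. It also admits no *swap*, meaning two items whose owners each prefer the other's item.

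A mechanism is **lex-EF** if $f(R)(i)$ always lex-dominates $f(R)(j)$ under $\succ_i$. This implies **sd-WEF**, which says that $f(R)(j)$ sd-dominates $f(R)(i)$ under $\succ_i$ only if the two are equal. A mechanism is *anonymous* or *neutral* if it commutes with renaming agents or items, respectively.

Let $p$ be an agent's probability vector when she is truthful, and $p'$ her vector after a unilateral misreport. A mechanism satisfies the following properties if the stated condition always holds under her true ranking.

1. **sd-WSP:** $p'$ sd-dominates $p$ only if $p'=p$.
2. **lex-SP:** $p$ lex-dominates $p'$.
3. **$\rho$-SP**, for $0<\rho<1$: $u\cdot p\ge u\cdot p'$ for every *$\rho$-steep* utility $u$. This means that $u$ is positive and $u(o')\le\rho\,u(o)$ whenever $o\succ o'$.

The proofs of Lemmas 1–4 are in the Appendix.

**Lemma 1.**

(i) *If $p,p'\in[0,1]^M$ and $p$ $\delta$-dominates $p'$, then $u\cdot p\ge u\cdot p'$ for every $\rho$-steep $u$ with $\rho\le\delta/(1+\delta)$.*

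(ii) *For fixed $n$ and $m$, a mechanism is lex-SP if and only if it is $\rho$-SP for some $\rho>0$. Such a mechanism is sd-WSP.*

(iii) *Under a lex-SP mechanism, fix the other agents' reports. If two reports of an agent agree in their first $\ell$ positions, they give her the same probabilities for those $\ell$ items. Each gives her at least as high a probability for its own $(\ell+1)$-th item as the other does.*

**Lemma 2.**

(i) *Suppose all items are allocated in steps, and each is its recipient's favorite among those remaining at the start of its step. Then the assignment is PE.*

(ii) *Suppose items are allocated in phases and the last phase is EF1 on its own. Suppose that in each earlier phase every agent receives one item, which she prefers to all items left after that phase. Then the assignment is EF1.*

### 2.2 The Eager Boston Mechanism

The eager Boston mechanism (EBM) [Guo et al., 2023a] proceeds in steps. In each step, every unserved agent applies for her favorite remaining item. Each item with applicants goes to one of them, chosen uniformly and independently, who is then served. EBM ends when all agents are served or no item remains.

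If items remain at the end, every agent prefers her own item to all of them. GEBM repeats EBM in rounds until no item remains.

## 3 Two-Pile Boston Mechanism

To deter postponement, we need a chance that a postponed item is lost even when nobody else wants it. This chance must not violate EF1 or create new manipulations. The two-pile Boston mechanism (TPBM) obtains it by occasionally allocating one or two random items separately.

In *round robin* on a pile, agents take turns cyclically in a given order, each taking her favorite remaining item of the pile.

> **Algorithm 1: Two-Pile Boston Mechanism, with parameter $\varepsilon$**
>
> 1. Run EBM. Let $X$ be the set of remaining items. If $X=\emptyset$, stop.
> 2. With probability $1-\varepsilon$, set $Z=\emptyset$. Otherwise, draw $Z$ uniformly from the subsets of $X$ of size one or two.
> 3. Independently draw a uniformly random order $\pi$ of the agents.
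> 4. Allocate $X\setminus Z$ by round robin in the order $\pi$.
> 5. Allocate $Z$ by round robin in the reverse order.

We call lines 2–5 the *two-pile lottery* on $X$.

**Example 1.** Let the rankings be

$$\succ_1:\ d\succ b\succ c\succ a,\qquad\qquad \succ_2:\ a\succ b\succ c\succ d.$$

Under truthful reports, EBM gives $d$ to agent 1 and $a$ to agent 2. Each agent then receives each of $b,c$ with probability $1/2$.

Suppose agent 1 reports $b\succ a\succ d\succ c$. EBM now gives her $b$ and leaves $X=\{c,d\}$. She receives $d$ for sure if $Z=\emptyset$ or $Z=\{c,d\}$, and with probability $1/2$ if $Z$ is a singleton. Her probabilities are:

| | $d$ | $b$ | $c$ | $a$ |
|---|---|---|---|---|
| Truth | $1$ | $1/2$ | $1/2$ | $0$ |
| Lie | $1-\varepsilon/3$ | $1$ | $\varepsilon/3$ | $0$ |

The lie sd-dominates the truth when $\varepsilon=0$, but not when $\varepsilon>0$. $\square$

Singleton piles put every item at risk. Two-item piles test every pairwise comparison in a report. The next lemma makes both effects precise.

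**Lemma 3.** *Let $Q$ be the probability matrix of the two-pile lottery on a nonempty set $X\subseteq M$, with $\varepsilon\in(0,1]$.*

(i) *Every outcome is EF1.*

(ii) *$Q(j,o)\le1-\varepsilon/(2m^2)$ for all $j\in N$ and $o\in X$.*

*Let $\succ$ and $\succ'$ be rankings whose restrictions to $X$ differ. Let $T$ be the longest common initial segment of these restrictions, and let $a$ be the next item of $X$ under $\succ$.*

(iii) *If an agent changes her report from $\succ$ to $\succ'$, her probabilities on $T$ are unchanged, and her probability for $a$ falls by at least $\varepsilon/(nm^2)$.*

(iv) *If $i$ reports $\succ$ and $j$ reports $\succ'$, then $Q(i)$ and $Q(j)$ agree on $T$, and $Q(i,a)>Q(j,a)$.*

**Theorem 1.** *For all $n\ge2$, $m$ and $\varepsilon\in(0,1]$, TPBM is anonymous, neutral, lex-EF, and $\rho$-SP with $\rho=\varepsilon/(3nm^2)$. Every outcome is FCM, EF1, and PE up to two items. The outcome is PE with probability at least $1-\varepsilon$.*

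**Proof.** Anonymity and neutrality are immediate.

**FCM.** The first step of EBM gives each item that is ranked first to an agent who ranks it first.

**PE.** Every item outside $Z$ is its recipient's favorite among the remaining items outside $Z$. By Lemma 2(i), the outcome is PE after deleting $Z$. We have $|Z|\le2$, and $Z$ is nonempty with probability at most $\varepsilon$.

**EF1.** Apply Lemma 2(ii), with EBM and the two-pile lottery as the phases, and use Lemma 3(i). If $X=\emptyset$, nobody receives more than one item.

**$\rho$-SP.** Put $\delta=\varepsilon/(2nm^2)$, so that $\rho\le\delta/(1+\delta)$. We first observe:

> $(\ast)$ Suppose $x$ is available at some step of EBM and agent $j$ applies for $y\ne x$. Given the history so far, she eventually receives $x$ with probability at most $1-\delta$.

Indeed, she wins $y$ with probability at least $1/n$. She can then obtain $x$ only in the two-pile lottery, where Lemma 3(ii) applies.

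Now run EBM with $j$ truthful and with $j$ misreporting. Use the same random choices for as long as her applications agree. Let $H$ be the common history up to the first step at which they disagree, or up to the end of EBM if there is no such step. We show that, conditional on $H$, her truthful vector $\delta$-dominates the other one.

If the applications never disagree, both runs produce the same matching and the same $X$. If her two reports agree on $X$, the conditional vectors are equal. Otherwise Lemma 3(iii) gives the claim.

If the applications disagree, let her apply for $x$ when truthful and for $y\ne x$ when lying. Every item she prefers to $x$ has already been allocated, identically in both runs. There are two cases.

- Another agent applies for $x$ in this step. Then $j$ receives $x$ with probability at least $1/n\ge\delta$ when truthful, and with probability zero when lying.
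- Nobody else applies for $x$. Then $j$ receives $x$ for sure when truthful, and with probability at most $1-\delta$ when lying, by $(\ast)$.

This proves the claim. Apply Lemma 1(i) for each $H$ and average over $H$.

**Lex-EF.** Fix agents $i\ne j$. Let $\tilde R$ be obtained from $R$ by exchanging their reports. For outcomes $A$ at $R$ and $\tilde A$ at $\tilde R$, define

$$D(o)=\big[A(i,o)-A(j,o)\big]+\big[\tilde A(j,o)-\tilde A(i,o)\big]. \tag{1}$$

Among agents $i$ and $j$, each bracket compares the one reporting $\succ_i$ with the one reporting $\succ_j$. By anonymity, $\mathbb E[D]=2\big(f(R)(i)-f(R)(j)\big)$. Also, $D(o)=0$ whenever $o$ has the same owner in both runs.

Couple the runs as before, and let $H$ be the common history up to the first disagreement in applications. It suffices to show that $\mathbb E[D\mid H]$ lex-dominates zero under $\succ_i$.

If there is no disagreement, $D$ vanishes outside the common set $X$. On $X$, its conditional expectation is $2(Q(i)-Q(j))$. This is zero if the two rankings agree on $X$, and Lemma 3(iv) applies otherwise.

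At a disagreement, at least one of $i,j$ is unserved. The rankings $\succ_i$ and $\succ_j$ have different favorites $x$ and $y$ among the remaining items. The vector $D$ vanishes on all items above $x$ in $\succ_i$. In at least one run, the agent reporting $\succ_i$ applies for $x$ in this step. In neither run does the agent reporting $\succ_j$ do so.

- If a third agent applies for $x$, the agent reporting $\succ_j$ receives $x$ in neither run. Hence $\mathbb E[D(x)\mid H]>0$.
- Otherwise, one bracket of $D(x)$ equals $1$. If both $i$ and $j$ are unserved, so does the other bracket. If only one is unserved, she applies for $y$ in the other run, so that bracket has expectation at least $-(1-\delta)$ by $(\ast)$.

In all cases $\mathbb E[D(x)\mid H]>0$, as required. $\blacksquare$

With few items, no inefficiency is needed.

**Proposition 1.** *If $m<2n$, then TPBM with $\varepsilon=0$ is lex-SP and ex-post FCM, PE and EF1.*

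**Proof.** The ex-post properties follow as in Theorem 1. Since $|X|<n$, the last agent in $\pi$ receives nothing from $X$. Thus $(\ast)$ holds with $\delta=1/n^2$, which handles every history in which the applications disagree.

In the other histories, condition also on $\pi$. The agent picks at most once from $X$, and the set she picks from does not depend on her report. Truth-telling is therefore optimal. $\blacksquare$

## 4 Two Variants

In the probabilistic serial rule (PS), all agents eat their favorite remaining items at unit speed until nothing is left. The amounts eaten are their probabilities. Each agent's vector sd-dominates every other agent's vector under her own ranking [Bogomolnaia and Moulin, 2001; Kojima, 2009]. The PS-Lottery of Aziz [2020] realizes these probabilities with outcomes that are ordinally EF1 and arise from picking sequences. These outcomes are PE by Lemma 2(i).

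The *two-pile PS-Lottery* runs PS-Lottery with probability $1-\varepsilon$. Otherwise it runs the two-pile lottery on all of $M$ with parameter $1$. We need the following property of PS, whose proof follows the argument of Bogomolnaia and Moulin [2001] for unit demand.

**Lemma 4.** *Let distinct rankings $\succ,\succ'$ have longest common initial segment $T$, and let $a$ be the next item under $\succ$. In PS, an agent who changes her report from $\succ$ to $\succ'$ keeps her shares of the items in $T$ and does not increase her share of $a$.*

**Theorem 2.** *For all $n\ge2$, $m$ and $\varepsilon\in(0,1]$, the two-pile PS-Lottery is lex-EF and $\rho$-SP with $\rho=\varepsilon/(3nm^2)$. Every outcome is EF1 and PE up to two items, and the outcome is PE with probability at least $1-\varepsilon$. Each agent's expected deficit toward any other agent is at most $\varepsilon$ on each of her upper sets.*

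**Proof.** The ex-post claims follow from the properties of PS-Lottery and Lemmas 2(i) and 3(i). Expected deficits are at most $0$ under PS and at most $1$ under the two-pile lottery, which gives the last claim.

By Lemmas 3(iii) and 4, the truthful vector $\varepsilon/(nm^2)$-dominates the vector from any misreport. Lemma 1(i) gives $\rho$-SP.

Finally, agents with identical rankings receive identical vectors. Otherwise, let $T$ be the longest common initial segment of $\succ_i$ and $\succ_j$, and let $a$ be the next item under $\succ_i$. PS gives the two agents equal shares of the items in $T$. Since $i$ does not envy $j$, it gives $i$ at least as much of $a$. Lemma 3(iv) now gives lex-EF. $\blacksquare$

Stronger incentives are possible if the rare event may affect many items. For $m>n$, a *stopped GEBM* runs GEBM, but after each round that leaves items it stops with probability $\eta=\varepsilon n/m$. On stopping, it uses a lottery that gives each remaining item to each agent with probability $1/n$.

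**Theorem 3.** *Let $m>n$ and $\varepsilon\in(0,1]$. Every stopped GEBM is ex-post FCM and $\rho$-SP with $\rho=\varepsilon/(3m)$. Its outcome is both PE and EF1 with probability at least $1-\varepsilon$. For every $n$, the final lottery can be chosen so that every outcome is PE. For $n=2$, it can instead be chosen so that every outcome is EF1.*

**Proof.** FCM follows from the first step. There are fewer than $m/n$ opportunities to stop, so the mechanism stops with probability at most $\varepsilon$. If it does not stop, Lemma 2 gives PE and EF1.

An agent who applies for $y$ while $x\neq y$ is available wins $y$ with probability at least $1/n$. She then misses $x$ with probability at least $\eta(n-1)/n$. Thus $(\ast)$ holds with $\delta=\varepsilon/(2m)\le1/n$. Repeat the incentive proof of Theorem 1, with $H$ running up to the first disagreement in any round. If there is no disagreement before the mechanism stops or ends, the two conditional vectors are equal.

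Giving all remaining items to one uniformly random agent yields PE by Lemma 2(i).

For $n=2$, we use a known splitting argument [Kyropoulou et al., 2020; Bu and Tao, 2024]. For each agent, pair her first and second remaining items, her third and fourth, and so on. The union of these two matchings is bipartite, so the items can be split into two sets that separate every pair. Assign the sets by a fair coin. Every deficit in this phase is at most one, and Lemma 2(ii) gives EF1. $\blacksquare$

## 5 Impossibility Results

No result in this section assumes FCM, anonymity or neutrality.

For Theorems 4 and 5, let $q=\lfloor m/n\rfloor\ge2$ and fix a set $B$ of $2q$ items. Agents $3,\dots,n$ have fixed reports that rank $B$ last. Agents 1 and 2 rank $B$ first, followed by $M\setminus B$ in a fixed order. We identify their reports with rankings of $B$. For $\sigma=(b_1,\dots,b_{2q})$, put

$$\sigma^*=(b_2,b_1,b_4,b_3,\dots,b_{2q},b_{2q-1}).$$

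**Lemma 5.** *At such a profile, let $A$ be EF1 and PE up to $e$ items.*

(i) *Agents $3,\dots,n$ hold at most $e$ items of $B$ in total.*

(ii) *Suppose $e=0$. Then agents 1 and 2 each hold half of every even-sized subset of $B$ that is an upper set for both. If one reports $\sigma^*$ and the other reports $\sigma$, the first receives exactly $b_2,b_4,\dots,b_{2q}$ from $B$.*

**Proof.** Completeness and EF1 give every agent at least $q$ items. If agents $3,\dots,n$ hold $g$ items of $B$, then agents 1 and 2 hold at least $g$ items outside $B$. Any item of the first kind forms a swap with any item of the second kind. If $g>e$, one such swap survives every deletion of $e$ items. This proves (i).

For (ii), the two agents share the whole upper set, and their counts differ by at most one. Since its size is even, the counts are equal. Under $\sigma^*$ and $\sigma$, each pair $\{b_{2t-1},b_{2t}\}$ is therefore split. Splitting it the wrong way would create a swap. $\blacksquare$

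**Theorem 4.** *No sd-WSP mechanism is ex-post PE and EF1 if $m=qn$ with $q\ge2$, or if $n=2$ and $m\ge4$.*

**Proof.** Suppose such a mechanism exists. For $\sigma=(b_1,\dots,b_{2q})$, define

$$\sigma^\circ=(b_4,b_2,b_3,b_1,\ b_6,b_5,\dots,b_{2q},b_{2q-1}).$$

Let agent $i\in\{1,2\}$ have true ranking $\sigma^\circ$, and let the other report $\sigma$. By Lemma 5 and the absence of swaps, $i$ receives from $B$ two of $b_1,\dots,b_4$, together with $b_6,b_8,\dots,b_{2q}$. By reporting $\sigma^*$, she would ensure that those two items are her favorites $b_4$ and $b_2$.

If $m=qn$, she receives nothing outside $B$ under either report. Hence sd-WSP forces her to receive $b_2$ for sure when truthful. But $(\sigma^\circ)^\circ=\sigma$, and $b_2$ is second in both rankings. The same argument gives $b_2$ to the other agent for sure, a contradiction.

It remains to treat $n=2$ and $m=2q+1$. Let $z$ be the item outside $B$. Let $x_i(\tau\mid\sigma)$ be the probability that $i$ receives $z$ when she reports $\tau$ against $\sigma$. Then sd-WSP requires

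$$x_i(\sigma^\circ\mid\sigma)\ge x_i(\sigma^*\mid\sigma),$$

with strict inequality unless she receives $b_2$ for sure when truthful.

Sum over $i$ and $\sigma$. Both $\sigma\mapsto\sigma^\circ$ and $\sigma\mapsto\sigma^*$ are involutions, and $z$ is always allocated, so both sides sum to $(2q)!$. Every inequality is therefore an equality. Again both agents receive $b_2$ for sure, a contradiction. $\blacksquare$

We next bound the incentives that a small probability of failure can provide.

**Theorem 5.** *Let $q=\lfloor m/n\rfloor\ge2$ and $0\le\varepsilon<1/2$. Suppose a mechanism is $\rho$-SP and, at every profile, its outcome is both PE and EF1 with probability at least $1-\varepsilon$. Then*

$$\rho\le\frac{2\varepsilon}{(1-2\varepsilon)(q-1)}. \tag{2}$$

*If moreover every outcome is EF1 and PE up to $d$ items, where $d\ge1$ and $q>8d$, then*

$$\rho\le\frac{4d\varepsilon}{(1-2\varepsilon)\lfloor q/4\rfloor^2}. \tag{3}$$

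**Proof.** Choose $i\in\{1,2\}$ and $\sigma=(b_1,\dots,b_{2q})$ uniformly and independently. The other of the two agents reports $\sigma$. Probabilities below include this random choice.

**Claim.** *Let $h\ge1$ and $2h<s\le2q$. If $i$'s report always agrees with $\sigma^*$ in its first $2h$ positions, then she misses $b_s$ with probability at least $\rho h(1/2-\varepsilon)$.*

For $0\le t\le h$, obtain $\sigma^t$ from $\sigma$ by reversing each of the first $t$ consecutive pairs and exchanging positions $2t+1$ and $s$. Let $p_t$ be the probability that $i$ receives $b_s$ when reporting $\sigma^t$. For $t<h$, let $w_t$ be the probability that this report gives her $b_{2t+2}$.

The map $\sigma\mapsto\sigma^t$ is an involution, and for $t<h$ it fixes position $2t+2$. The choices $(1,\sigma)$ and $(2,\sigma^t)$ thus produce the same profile, and they refer to the same item in that position. At most one agent receives this item, so $w_t\le1/2$.

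Now let $\sigma^t$ be the true ranking, with $t<h$, and consider the misreport $\sigma^{t+1}$. By Lemma 1(iii), the probabilities of the first $2t$ items are unchanged. The misreport agrees with $\sigma^*$ in its first $2t+2$ positions. By Lemmas 1(iii) and 5, it gives her $b_{2t+2}$ with probability at least $1-\varepsilon$.

Positions $2t+1$ and $2t+2$ of $\sigma^t$ hold $b_s$ and $b_{2t+2}$. Take $\rho$-steep utilities with $u(b_s)=1$ and $u(b_{2t+2})=\rho$, and let the utilities of all lower items tend to zero. Applying $\rho$-SP for each $(i,\sigma)$ and averaging gives

$$p_t+\rho w_t\ge p_{t+1}+\rho(1-\varepsilon).$$

Hence $p_t-p_{t+1}\ge\rho(1/2-\varepsilon)$. Summing over $t<h$ gives $1-p_h\ge\rho h(1/2-\varepsilon)$. By Lemma 1(iii), no report with the same first $2h$ positions gives her more of $b_s$ than $\sigma^h$ does. This proves the Claim.

**Proof of (2).** Take $h=q-1$, $s=2q$ and the report $\sigma^*$. By Lemma 5, she misses $b_{2q}$ with probability at most $\varepsilon$. The Claim gives (2).

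**Proof of (3).** Put $h=\lfloor q/4\rfloor$. Let $F$ consist of the last $h$ items of $\sigma$, and let $K=\{b_{2h+1},\dots,b_{2q-h}\}$. Agent $i$ reports the first $2h$ items of $\sigma^*$, then $F$, then $K$. By the Claim, she misses at least $\rho h^2(1/2-\varepsilon)$ items of $F$ in expectation.

Consider an EF1 outcome that becomes PE after deleting $e\le d$ items. Agents $3,\dots,n$ hold at most $e$ items of $B$, so by EF1 agent $i$ holds at least $q-e$ of them. She therefore holds at least $q-e-3h$ items of $K$. This number exceeds $e$, because $q-3h\ge q/4>2d$. So she holds an undeleted item of $K$.

That item forms a swap with every item of $F$ held by the agent reporting $\sigma$. All such items must have been deleted. Thus $i$ misses at most $2e$ items of $F$ in total.

We can take $e=0$ with probability at least $1-\varepsilon$. Her expected number of missed items is therefore at most $2d\varepsilon$, which gives (3). $\blacksquare$

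**Corollary 1.** *A lex-SP mechanism that is ex-post PE and EF1 exists if and only if $m<2n$.*

**Proof.** Combine Proposition 1, Lemma 1(ii), and (2) with $\varepsilon=0$. $\blacksquare$

**Remark 1.** Fix $n$, and let $0<\varepsilon\le1/4$ and $m\ge17n$. Consider ex-post EF1 mechanisms that are PE with probability at least $1-\varepsilon$. If they must always be PE up to two items, Theorem 1 and (3) show that the best $\rho$ is $\Theta(\varepsilon/m^2)$. For $n=2$ without that restriction, Theorem 3 and (2) show that it is $\Theta(\varepsilon/m)$. Both statements hold whether or not FCM is required.

Theorem 3 also allows exact PE with a rare failure of EF1. Our last result shows that such a failure must sometimes be large.

**Theorem 6.** *If $k\ge1$ and $m\ge4n(k+1)$, no lex-SP mechanism is ex-post PE and EF$k$.*

**Proof.** Suppose one exists, and put $L=k+1$. Partition $M$ into sets $Y,Z_1,Z_2$ of size $L$ and a remainder $W$. Fix an order within each set. Agents $3,\dots,n$ have fixed reports that rank $W$ first.

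In every outcome, each agent holds at least $(m-(n-1)k)/n>3L$ items. She therefore holds an item of $W$.

Let agent 2 report $(Z_2,Y,W,Z_1)$, and consider three reports of agent 1:

$$\alpha=(Z_1,Y,W,Z_2),\qquad\beta=(Y,Z_1,W,Z_2),\qquad\gamma=(Y,Z_2,W,Z_1).$$

Under $\alpha$ and $\beta$, she receives all of $Z_1$. Otherwise an item of $Z_1$ would form a swap with one of her items in $W$. Applying lex-SP in both directions now shows that $\alpha$ and $\beta$ give her the same probabilities on $Y$. By Lemma 1(iii), so does $\gamma$.

Under $\gamma$, no agent among $3,\dots,n$ holds an item of $Y\cup Z_2$, since it would form a swap with one of agent 1's items in $W$. By EF$k$, agent 1 holds at least $L-k/2>L/2$ items of $Y\cup Z_2$. If agent 2 holds an item of $Y$, then agent 1 holds none of $Z_2$, since there is no swap. Otherwise agent 1 holds all of $Y$. In either case, she holds more than $L/2$ items of $Y$.

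Hence, when the two agents report $(Z_1,Y,W,Z_2)$ and $(Z_2,Y,W,Z_1)$, agent 1 receives more than $L/2$ items of $Y$ in expectation. The symmetric argument gives the same for agent 2. This contradicts $|Y|=L$. $\blacksquare$

## 6 Conclusion and Future Work

First-choice maximality, ex-post EF1, weak ex-ante envy-freeness and weak strategyproofness are compatible for any numbers of agents and items. The efficiency loss can be confined to two items and to an event of arbitrarily small probability. Under lexicographic strategyproofness, that event can be eliminated exactly when $m<2n$.

We leave three questions open.

1. For $n\ge3$, can an ex-post EF1 mechanism that is PE with probability $1-\varepsilon$ reach $\rho$ of order $\varepsilon/m$? By Theorem 5, it would sometimes have to be far from efficient.
2. Does Theorem 4 extend to $n\ge3$ when $m>2n$ is not a multiple of $n$? In that case we have ruled out only lex-SP.
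3. Can the ex-ante envy in Theorem 2 be reduced from $\varepsilon$ to zero?

## References

- H. Aziz. Simultaneously achieving ex-ante and ex-post fairness. *WINE*, 2020.
- H. Aziz, I. Caragiannis, A. Igarashi, and T. Walsh. Fair allocation of indivisible goods and chores. *Autonomous Agents and Multi-Agent Systems*, 2022.
- H. Aziz and Y. Kasajima. Impossibilities for probabilistic assignment. *Social Choice and Welfare*, 2017.
- A. Bogomolnaia and H. Moulin. A new solution to the random assignment problem. *Journal of Economic Theory*, 2001.
- X. Bu and B. Tao. Truthful and almost envy-free mechanism of allocating indivisible goods: the power of randomness. arXiv:2407.13634, 2024.
- E. Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. *Journal of Political Economy*, 2011.
- D. Chakrabarty and C. Swamy. Welfare maximization and truthfulness in mechanism design with ordinal preferences. *ITCS*, 2014.
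- A. Chernulich and M. B. Yenmez. Who picks first? Compensatory fairness when equal division is impossible. arXiv:2611.09685, 2026.
- A. Dror, M. Feldman, and E. Segal-Halevi. On fair division under heterogeneous matroid constraints. *AAAI*, 2021.
- U. Dur, T. Mennle, and S. Seuken. First-choice maximal and first-choice stable school choice mechanisms. *EC*, 2018.
- R. Freeman, N. Shah, and R. Vaish. Best of both worlds: Ex-ante and ex-post fairness in resource allocation. *EC*, 2020.
- X. Guo, S. Sikdar, L. Xia, Y. Cao, and H. Wang. Favoring eagerness for remaining items: Designing efficient, fair, and strategyproof mechanisms. *Journal of Artificial Intelligence Research*, 2023a.
- X. Guo, S. Sikdar, L. Xia, Y. Cao, and H. Wang. First-choice maximality meets ex-ante and ex-post fairness. *IJCAI*, 2023b. arXiv:2305.04589.
- H. Hosseini and K. Larson. Multiple assignment problems under lexicographic preferences. *AAMAS*, 2019.
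- F. Kojima. Random assignment of multiple indivisible objects. *Mathematical Social Sciences*, 2009.
- M. Kyropoulou, W. Suksompong, and A. A. Voudouris. Almost envy-freeness in group resource allocation. *Theoretical Computer Science*, 2020.
- M. Ma, B. Tao, and F. Wang. Truthful-in-expectation mechanism with constant maximin-share guarantee. arXiv:2609.35670, 2026.
- T. Mennle and S. Seuken. Partial strategyproofness: Relaxing strategyproofness for the random assignment problem. *Journal of Economic Theory*, 2021.

## Appendix

**Proof of Lemma 1.** (i) If $p\ne p'$, let $a$ be the first item where they differ. Then

$$u\cdot(p-p')\ge\delta u(a)-\sum_{o\prec a}u(o)\ge u(a)\Big(\delta-\frac{\rho}{1-\rho}\Big)\ge0.$$

(ii) There are finitely many profiles. Under lex-SP, some single $\delta>0$ therefore works for all truthful vectors and misreports, and (i) gives $\rho$-SP. Conversely, give the item of rank $r$ utility $\lambda^r$ and let $\lambda\to0$. If $p'\ne p$ sd-dominates $p$, then $p'$ is larger at the first item where they differ. So lex-SP implies sd-WSP.

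(iii) Suppose the vectors first differ in one of the $\ell$ common positions. An agent whose true ranking is the report giving less of that item would gain lexicographically by switching. Given agreement on those positions, the second assertion follows directly from lex-SP. $\blacksquare$

**Proof of Lemma 2.** (i) Compare the assignment with any other. Among the items whose owner changes, take one that was allocated at the earliest step. Its recipient loses it. Every item she prefers to it was allocated earlier and keeps its owner. She is therefore lexicographically worse off.

(ii) Fix a nonempty upper set $S$ of agent $i$, and consider the last phase that allocates an item of $S$. In each earlier phase, $i$ receives an item of $S$, so her deficit in that phase is at most zero. Her deficit in the phase considered is at most one. $\blacksquare$

**Proof of Lemma 3.** Each subset of $X$ of size one or two is drawn with probability at least $\varepsilon/m^2$.

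(i) Fix an upper set $S$ of agent $i$ and consider one pile. If $i$ precedes $j$, every pick of $j$ from $S$ follows a pick of $i$ from $S$ in the same cycle. The deficit is then at most zero. If $i$ follows $j$, every pick of $j$ from $S$ after the first cycle follows a pick of $i$ from $S$ in the previous cycle. The deficit is then at most one. Since $i$ precedes $j$ in exactly one of the two piles, the total deficit is at most one.

(ii) Agent $j$ misses $o$ when $Z=\{o\}$ and she is not last in $\pi$. This event has probability at least $\varepsilon/(2m^2)$.

For (iii) and (iv), let $b$ be the item of $X$ that follows $T$ under $\succ'$. Compare two profiles in which each agent either keeps her report or *switches* between $\succ$ and $\succ'$. Use the same $Z$ and $\pi$ in both runs.

Within a pile, the first differing pick is made by a switching agent. At that time no item of $T$ remains in the pile, since otherwise both rankings would select the same item. If $a$ remains in the pile, it is the favorite under $\succ$. Consequently:

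- Every item of $T$ has the same owner in both runs.
- Either $a$ has the same owner in both runs, or in one run it goes to a switching agent who reports $\succ$ in that run.

(iii) Let only the deviating agent switch. She receives the same items of $T$ in both runs. If she receives $a$ under $\succ'$, she also receives it under $\succ$. When $Z=\{a,b\}$ and she is last in $\pi$, she receives $a$ under $\succ$ but not under $\succ'$. This event has probability at least $\varepsilon/(nm^2)$.

(iv) Exchange the reports of $i$ and $j$, and define $D$ by (1). By anonymity, $\mathbb E[D]=2(Q(i)-Q(j))$. The two observations show that $D=0$ on $T$. They also show that either $D(a)=0$ or one of its brackets equals $1$, so $D(a)\ge0$. When $Z=\{a,b\}$ and the reverse of $\pi$ begins with $i,j$, we have $D(a)=2$. This event has positive probability. $\blacksquare$

**Proof of Lemma 4.** Call the agent $j$. Her first run uses $\succ$ and her second uses $\succ'$. The runs coincide until the time $t_0$ when $T$ is exhausted, so her shares of $T$ agree. If $a$ is exhausted by $t_0$, she receives none of it in either run.

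Otherwise, in the first run she eats $a$ from $t_0$ until it is exhausted at some time $t_1$. If $a$ is also exhausted by $t_1$ in the second run, her share there is at most $t_1-t_0$, and we are done. So assume that it is not.

We claim that every item exhausted at a time $\tau<t_1$ in the first run is exhausted by $\tau$ in the second. Take a counterexample $o$ with the least $\tau$. Then $\tau>t_0$, and $j$ eats none of $o$ in the first run.

Suppose another agent eats $o$ at a time $t<\tau$ in the first run. All items she prefers to $o$ are exhausted by $t$. By minimality, the same holds in the second run, where $o$ is still available. She therefore eats $o$ at time $t$ there too. Hence $o$ is exhausted by $\tau$ in the second run, a contradiction.

By the claim and the same reasoning, every other agent who eats $a$ at a time before $t_1$ in the first run also does so in the second. The other agents thus receive at least as much of $a$ in the second run, and $j$ receives no more. $\blacksquare$
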